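\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\lf}{\underline{f}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\setlist[enumerate]{label=\alph*),noitemsep}

\title{Convergence towards a local minimum on thin continuity sets\\ by covering methods with a relaxed update step}
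\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bouchet, Audet and Bourdin proved that a direct search with a covering step finds local minimizers of a discontinuous function whose continuity sets are nowhere thin. This hypothesis excludes equality constraints and sparsity penalties. We extend their theorem to thin continuity sets by ranking the trial points with a relaxed objective function, whose tolerance is set by the covering step. For a blackbox map composed with an arbitrary lower semicontinuous function, all accumulation points are local minimizers, provided that the tolerance vanishes slowly enough. A logarithmic tolerance serves all H\"older maps, and no constraint qualification is needed. For constrained problems described by any family of moduli of continuity, we prove a converse: if some randomized method solves each of them with probability above $1/2$, then the covering method solves them all. We also weaken the original hypothesis when only objective values are available.
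\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{P}\tag{$\mathbf P$}
\underset{x\in\R^n}{\operatorname{minimize}}\quad f(x),
\end{equation}
in which $f:\R^n\to\R\cup\{+\infty\}$ is computed by a blackbox, may be discontinuous, and has a nonempty domain $X\triangleq\{f<+\infty\}$. The first analyses of the \emph{direct search method} (DSM) in this setting gave necessary optimality conditions~\cite{ABB22,VC}. Bouchet, Audet and Bourdin~\cite{BAB} obtained local optimality by adding a \emph{covering step}, which evaluates a point within distance $r$ of the incumbent $x^k$ and far from the past trial points. They assume that $f$ is bounded below, has bounded sublevel sets and is lower semicontinuous on $X$, and that
\begin{equation}\label{ample}
X\text{ is partitioned into countably many ample continuity sets of }f.
\end{equation}
Here a set $S$ is \emph{ample} if $S\subseteq\cl(\inte S)$, and is a \emph{continuity set} of $f$ if $f_{|S}$ is continuous. Their Theorem~1 states that each refined point $x^*$ of the covering DSM (cDSM) satisfies $\lim f(x^k)=\inf f(\B_r(x^*))$, and minimizes $f$ over this ball if $x^*\in X$. Their Theorem~2 treats all accumulation points of a generic method.

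Condition~\eqref{ample} typically fails in the presence of an equality constraint, an integrality requirement or a sparsity penalty. It cannot simply be deleted~\cite[Proposition~6]{BAB}, and later uses of the covering step retain ampleness, see~\cite[Proposition~1]{POF} and~\cite[Assumption~1]{BV}. Other derivative-free methods exploit additional outputs of the blackbox, with weaker conclusions. The progressive barrier~\cite{AD,ADS} yields stationarity results. The penalty method of~\cite{PIP} yields feasibility results for general constraints, and Clarke stationarity for inequalities. The composite methods of~\cite{LM} require a smooth inner map and a continuous outer function.

The present work has three goals. The first is a convergence result, Theorem~\ref{thm:main}, which contains \cite[Theorem~1]{BAB} and allows thin continuity sets. With objective values alone, it covers functions whose strict sublevel sets are ample, and functions whose continuity sets are defined by unknown polynomials with rational coefficients. The second goal is to treat $f=\Phi\circ c$, where $c$ is a blackbox map and $\Phi$ is a known lower semicontinuous function. Theorem~\ref{thm:composite} requires ample continuity sets for $c$ only, so those of $f$ are unrestricted. The third goal is to determine what any method can achieve. Theorem~\ref{thm:composite} involves a tolerance that must vanish slowly enough. Theorem~\ref{thm:tight} shows that, for constrained problems described by moduli of continuity, no method solves a class for which no such tolerance exists.

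Several ingredients come from earlier work. The choice of the covering point, and the compactness argument showing that it fills the ball, are those of~\cite[Proposition~3]{BAB}. Our conditions on the relaxed objective are a form of epi-convergence, as in the theory of consistent approximations~\cite{Polak,Royset}. It is known there that limits of local minimizers with a common radius are local minimizers. Our incumbents are not known to be approximate local minimizers, and their values are not monotone. We deal with this by a trapping argument, of a kind used in stochastic approximation~\cite{Benaim}. Vanishing tolerances on constraints appear in~\cite{AD,TS}, and a tolerance depending on a sample size appears in~\cite{LBP}. The proof of Theorem~\ref{thm:tight} uses a resisting oracle~\cite{NY} and a diagonal argument in the style of~\cite{Gold}.

Section~\ref{sec:main} states Theorem~\ref{thm:main}, and Section~\ref{sec:proof} gives its proof. Section~\ref{sec:values} applies it when only objective values are known, and Section~\ref{sec:composite} applies it to composite and constrained problems. Section~\ref{sec:tight} contains the impossibility results. Section~\ref{sec:comments} lists limitations and open questions.

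\medskip
\noindent\textbf{Notation:} The norm $\|\cdot\|$ is Euclidean, and $\B_r(x)$ is the open ball with center $x$ and radius $r$. We write $\{f<\alpha\}$ for $\{x:f(x)<\alpha\}$, and $\A$ for the set of accumulation points of $(x^k)_{k\in\N}$. The lower semicontinuous hull of $f$ is $\lf(x)\triangleq\sup_{s>0}\inf f(\B_s(x))$. Thus $\lf(x)=f(x)$ exactly when $f$ is lower semicontinuous at $x$.

\section{Formal relaxed update step and convergence result}\label{sec:main}

This section gives the method as Algorithm~\ref{algo}. Its analysis, Theorem~\ref{thm:main}, rests on Property~\ref{prop} of the iterates and on Assumption~\ref{ass} about the problem. Two objects give access to thin sets.

\begin{definition}
A \emph{relaxation} of $f$ is a family $(f_\nu)_{\nu>0}$ of functions $\R^n\to\R\cup\{+\infty\}$ with $f_\nu\le f$. A \emph{skeleton} is a finite or countable ordered set $\Q=\{q_0,q_1,\dots\}\subset\R^n$, possibly empty.
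\end{definition}

For all relaxations used below, one call to the blackbox at $x$ determines $f_\nu(x)$ for every $\nu$. Past trial points can therefore be ranked again without new calls.

\begin{algo}[covering method with a relaxed update step]\label{algo}\leavevmode

\noindent\textbf{Initialization.} Choose $r>0$, $\beta\in{]0,1]}$, $x^0\in X$, a relaxation and a skeleton. Set $\Hc^0\triangleq\{x^0\}$.

\noindent\textbf{For $k\in\N$:}
\begin{description}[noitemsep,leftmargin=3em,labelindent=1.5em]
\item[covering step.] Choose $t^k\in\cl(\B_r(x^k))$ such that
\[
\nu^k\triangleq\frac1\beta\dist(t^k,\Hc^k)\ \ge\ \max_{y\in\cl(\B_r(x^k))}\dist(y,\Hc^k).
\]
Evaluate $t^k$, and the first element of $(\Q\cap\B_r(x^k))\setminus\Hc^k$ if there is one.
\item[optional step.] Evaluate any finite set of points, such as the search and poll points of a DSM.
\item[update step.] Add the evaluated points to $\Hc^k$ to form $\Hc^{k+1}$. Let $x^{k+1}$ minimize $f_{\nu^k}$ over $\Hc^{k+1}$.
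\end{description}
\end{algo}

We have $\nu^k>0$ because $\Hc^k$ is finite. The \emph{relaxed value} at iteration $k$ is
\[
v^k\triangleq f_{\nu^k}(x^{k+1}).
\]
The next property makes sense for any sequence of points $x^k$, numbers $\nu^k>0$ and finite sets $\Hc^k$.

\begin{property}\label{prop}\leavevmode
\begin{enumerate}
\item The sequence $(x^k)$ is bounded, $\nu^k\to0$, and $\dist(y,\Hc^{k+1})\le\nu^k$ for all $k$ and all $y\in\B_r(x^k)$.
\item Each $q\in\Q$ lies in $\B_r(x^k)\setminus\Hc^{k+1}$ for only finitely many $k$.
\item There is a sequence $\eta^k\to0$ such that $v^k\le\min f_{\nu^k}(\Hc^{k+1})+\eta^k$ for all $k$.
\end{enumerate}
\end{property}

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item The set $\bigcup_{\nu>0}\{f_\nu\le f(x^0)\}$ is bounded.
\item If $\nu_j\to0$ and $y_j\to y$, then $\liminf_j f_{\nu_j}(y_j)\ge\lf(y)$.
\item For every open set $U$ and every real $\alpha>\inf f(U)$, either $U\cap\{f<\alpha\}$ meets $\Q$, or $U\cap\{f_\nu<\alpha\}$ contains a closed ball of radius $\nu$ for all small enough $\nu$.
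\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}.a), every execution of Algorithm~\ref{algo} satisfies Property~\ref{prop} and $v^k\le f(x^0)$ for all $k$. Under Assumptions~\ref{ass}.b) and~\ref{ass}.c), for every sequence satisfying Property~\ref{prop}, the relaxed values converge in $[-\infty,+\infty]$, the set $\A$ is nonempty, and
\[
\lim_{k\to\infty}v^k=\lf(x^*)=\inf f(\B_r(x^*))\qquad\text{for all }x^*\in\A.
\]
In particular, $x^*$ minimizes $f$ over $\B_r(x^*)$ whenever $f$ is lower semicontinuous at $x^*$.
\end{theorem}

\begin{remark}
For $f_\nu=f$ and $\Q=\emptyset$, Algorithm~\ref{algo} is the generic method \cite[Algorithm~2]{BAB}, with finitely many covering points per iteration and with $x^0$ in the initial history. In general $\nu^k$ measures how well the current ball has been explored. It may increase when the incumbent moves, and none of $(\nu^k)$, $(v^k)$ and $(f(x^k))$ need be monotone.
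\end{remark}

\begin{remark}
Assumption~\ref{ass}.c) allows $\{f<\alpha\}$ to have an empty interior, as long as the skeleton meets it or the relaxation thickens it. The conclusion holds at every accumulation point, however rarely the method visits it.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\noindent\textbf{Preliminary results.} Proposition~\ref{p:run} is the first claim of the theorem.

\begin{proposition}\label{p:run}
Under Assumption~\ref{ass}.a), Algorithm~\ref{algo} satisfies Property~\ref{prop} and $v^k\le f(x^0)$ for all $k$.
\end{proposition}
\begin{proof}
Since $x^0\in\Hc^{k+1}$, we have $f_{\nu^k}(x^{k+1})\le f_{\nu^k}(x^0)\le f(x^0)$. Hence $(x^k)$ is bounded, and so is $(t^k)$. Let $s>0$. The points $t^k$ with $\nu^k\ge s$ are at mutual distances at least $\beta s$, so there are finitely many such $k$. Thus $\nu^k\to0$. The distance bound in a) follows from the choice of $t^k$ and from $\Hc^k\subseteq\Hc^{k+1}$.

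If $q_j\in\B_r(x^k)\setminus\Hc^{k+1}$, then iteration $k$ adds to the history a new point $q_i$ with $i<j$. This happens at most $j$ times, which proves b). Finally, c) holds with $\eta^k=0$.
\end{proof}

In the rest of this section, Property~\ref{prop} and Assumptions~\ref{ass}.b) and~\ref{ass}.c) are in force. We first bound the relaxed values along a convergent subsequence.

\begin{proposition}\label{p:local}
If $K\subseteq\N$ is infinite and $(x^k)_{k\in K}$ converges to $x$, then $\limsup_{k\in K}v^k\le\inf f(\B_r(x))$.
\end{proposition}
\begin{proof}
Let $\alpha>\inf f(\B_r(x))$ be real. Choose $r'<r$ such that $U\triangleq\B_{r'}(x)$ satisfies $\inf f(U)<\alpha$. Then $U\subseteq\B_r(x^k)$ for all large $k\in K$. Apply Assumption~\ref{ass}.c) to $U$ and $\alpha$.

In the first case, some $q\in U\cap\Q$ has $f(q)<\alpha$. By Property~\ref{prop}.b), $q\in\Hc^{k+1}$ for all large $k\in K$, and $f_{\nu^k}(q)\le f(q)<\alpha$. In the second case, $U\cap\{f_{\nu^k}<\alpha\}$ contains a closed ball of radius $\nu^k$ for all large $k\in K$. Its center lies in $\B_r(x^k)$, so this ball meets $\Hc^{k+1}$ by Property~\ref{prop}.a). In both cases, Property~\ref{prop}.c) gives $v^k<\alpha+\eta^k$ for all large $k\in K$.
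\end{proof}

The next proposition extends this bound to the whole sequence. It takes the place of monotonicity.

\begin{proposition}\label{p:trap}
For all $x^*\in\A$, it holds that $\limsup_{k\in\N}v^k\le\inf f(\B_r(x^*))$.
\end{proposition}
\begin{proof}
Let $\alpha>\inf f(\B_r(x^*))$ be real, and set $d(x)\triangleq\dist(x,\{f<\alpha\})$. Note that $d(x)<r$ if and only if $\inf f(\B_r(x))<\alpha$. We claim that
\begin{equation}\label{step}
\text{if }\lim_{k\in K}x^k=x\text{ and }d(x)<r,\quad\text{then }\lim_{k\in K}d(x^{k+1})=0.
\end{equation}
Indeed, let $y$ be an accumulation point of the bounded sequence $(x^{k+1})_{k\in K}$. Assumption~\ref{ass}.b) and Proposition~\ref{p:local} give $\lf(y)\le\limsup_{k\in K}v^k<\alpha$. Every ball centered at $y$ therefore meets $\{f<\alpha\}$, so $d(y)=0$. This proves~\eqref{step}.

Applying~\eqref{step} with $x=x^*$ shows that $d(x^k)\le r/2$ for infinitely many $k$. Moreover, only finitely many $k$ satisfy $d(x^k)\le r/2<d(x^{k+1})$. Otherwise we could extract from these indices a convergent subsequence contradicting~\eqref{step}. Hence $d(x^k)\le r/2$ for all large $k$.

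Now choose $K$ along which $v^k$ tends to $\limsup_{k\in\N}v^k$ and $x^k$ tends to some $x$. Then $d(x)\le r/2$, and Proposition~\ref{p:local} yields $\limsup_{k\in\N}v^k\le\inf f(\B_r(x))<\alpha$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.} The set $\A$ is nonempty because $(x^k)$ is bounded. Let $x^*\in\A$, and let $K$ be any infinite set along which $x^{k+1}\to x^*$. Assumption~\ref{ass}.b) and Proposition~\ref{p:trap} give
\[
\inf f(\B_r(x^*))\le\lf(x^*)\le\liminf_{k\in K}v^k\le\limsup_{k\in\N}v^k\le\inf f(\B_r(x^*)).
\]
All these terms are therefore equal. Every infinite subset of $\N$ contains such a set $K$ for some $x^*\in\A$. Thus every subsequence of $(v^k)$ has a further subsequence tending to $\limsup_{k\in\N}v^k$, and $(v^k)$ converges.\hfill$\square$

\section{Discussion on problems known through their values only}\label{sec:values}

In this section $f_\nu=f$, so the method receives the same information as in~\cite{BAB}. Then $v^k=f(x^{k+1})$, Assumption~\ref{ass}.b) always holds, and Assumption~\ref{ass}.a) asks that $\{f\le f(x^0)\}$ be bounded. Section~\ref{sec:prior} recovers the theorem of~\cite{BAB}, and Section~\ref{sec:skeleton} treats thin sets.

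\subsection{Comparison of Assumption~\ref{ass}.c) with the assumption in prior work}\label{sec:prior}

Functions whose strict sublevel sets are ample are known as \emph{upper robust} in global optimization~\cite{Zheng}.

\begin{proposition}\label{p:robust}
Condition~\eqref{ample} implies that $f$ is upper robust. If $f$ is upper robust, then Assumption~\ref{ass}.c) holds with $f_\nu=f$ and $\Q=\emptyset$. Some nonnegative lower semicontinuous functions with bounded sublevel sets are upper robust and violate~\eqref{ample}.
\end{proposition}
\begin{proof}
Let $f(x)<\alpha$, with $x$ in an ample continuity set $S$. There is an open set $V\ni x$ with $f<\alpha$ on $V\cap S$. Then $V\cap\inte S$ is an open subset of $\{f<\alpha\}$ whose closure contains $x$. This proves the first claim. For the second, an open set that meets the ample set $\{f<\alpha\}$ also meets its interior.

For the third, enumerate the rational numbers as $(b_j)_{j\in\N}$ and set $f(x)\triangleq|x|+\sum_{j:\,b_j<x}2^{-j}$ on $\R$. This function is lower semicontinuous. It is left-continuous, hence upper robust. It jumps at every rational number, so none of its continuity sets has an interior point.
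\end{proof}

Recall that a \emph{refined point} of the cDSM \cite[Algorithm~1]{BAB} is a limit of incumbents along failed iterations whose poll radii tend to zero. By Proposition~\ref{p:robust}, the next corollary gives the optimality statement of \cite[Theorem~1]{BAB} under a strictly weaker hypothesis.

\begin{corollary}
Let $f$ be upper robust. Let $x^*$ be a refined point of the mesh-based or sufficient decrease-based cDSM, and assume that $\B_r(x^*)$ lies in the closure of the set of trial points. Then $\lim f(x^k)=\lf(x^*)=\inf f(\B_r(x^*))$.
\end{corollary}
\begin{proof}
In the cDSM, $(f(x^k))$ is nonincreasing, and each trial point $y$ of iteration $\ell$ satisfies $f(x^{\ell+1})\le f(y)+\rho^\ell$, where $\rho^\ell\ge0$ is the required decrease. This number is either zero or determined by the smallest poll radius so far. It is nonincreasing, and it tends to zero since a refined point exists.

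Deleting finitely many trial points preserves their density in $\B_r(x^*)$. So, for each $i$, there is a finite set $\widetilde\Hc^{i+1}$ of trial points of iterations $\ell\ge i$ such that every point of $\B_r(x^*)$ is within $1/(i+1)$ of it. Choose $k_0<k_1<\cdots$ such that $x^{k_i}\to x^*$ and $k_{i+1}$ exceeds all the iterations used in $\widetilde\Hc^{i+1}$. The points $x^{k_i}$ and these sets satisfy Property~\ref{prop} with $\Q=\emptyset$, $\nu^i=1/(i+1)+\|x^{k_i}-x^*\|$ and $\eta^i=\rho^i$. Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Construction of a skeleton for thin continuity sets}\label{sec:skeleton}

Call a set \emph{rational semialgebraic} if it is a finite Boolean combination of sets $\{P>0\}$, where each $P$ is a polynomial with rational coefficients. Call $Y\subseteq S$ \emph{ample in $S$} if $Y$ lies in the closure of its interior relative to $S$. The case $S=\R^n$ is the usual notion.

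\begin{proposition}\label{p:algebraic}
Let $\Q$ be the set of points with real algebraic coordinates. Assume that $X$ is a union of continuity sets $X_i$ of $f$, each ample in some rational semialgebraic set $S_i$. Then Assumption~\ref{ass}.c) holds.
\end{proposition}
\begin{proof}
Let $x\in U\cap X_i$ with $f(x)<\alpha$. Shrink $U$ around $x$ so that $f<\alpha$ on $U\cap X_i$. The set $U$ meets the interior of $X_i$ relative to $S_i$. Hence some open ball $B\subseteq U$ with rational center and radius satisfies $\emptyset\ne B\cap S_i\subseteq X_i$. By the Tarski--Seidenberg transfer principle \cite[Chapter~5]{BCR}, every nonempty rational semialgebraic set contains a point with real algebraic coordinates. Apply this to $B\cap S_i$.
\end{proof}

The method does not need to know the sets $S_i$. One skeleton thus handles any continuous function combined with integrality, sparsity, rank or orthogonality conditions on the variables. It also handles the counterexample of \cite[Proposition~6]{BAB}, whose two continuity sets are rational semialgebraic. On that example, every execution converges to the only local minimizer $(1,0)$.

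\section{Formal relaxation suited to composite and constrained problems}\label{sec:composite}

We now consider thin sets with no algebraic description. The blackbox returns $c(x)\in\R^m$ when $x$ lies in a set $D\subseteq\R^n$, and fails otherwise. Given a known function $\Phi:\R^m\to\R\cup\{+\infty\}$, let $f=\Phi\circ c$ on $D$ and $f=+\infty$ elsewhere.

\begin{definition}
A \emph{gauge} is a nondecreasing function $\omega:{]0,+\infty[}\to{]0,1]}$ that tends to $0$ at $0$. It is \emph{adapted} at $z\in D$ if, for every neighborhood $U$ of $z$ and all small enough $\nu$, the set $\{y\in U\cap D:\|c(y)-c(z)\|_\infty\le\omega(\nu)\}$ contains a closed ball of radius $\nu$.
\end{definition}

A gauge defines the relaxation
\begin{equation}\label{relax}
f_\nu(x)\triangleq\min\{\Phi(u):\|u-c(x)\|_\infty\le\omega(\nu)\}\ \text{ if }x\in D,\qquad f_\nu(x)\triangleq+\infty\ \text{ otherwise}.
\end{equation}
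For instance, if $\Phi$ counts the nonzero entries of $u$, then $f_\nu(x)$ counts the indices $i$ with $|c_i(x)|>\omega(\nu)$.

\begin{assumption}\label{ass2}\leavevmode
\begin{enumerate}
\item The set $\{x\in D:\inf_{\|u-c(x)\|_\infty\le1}\Phi(u)\le f(x^0)\}$ is bounded.
\item The set $D$ is closed and $\Phi$ is lower semicontinuous. For each $i$, either $c_i$ is continuous, or $c_i$ is lower semicontinuous and $\Phi$ is nondecreasing in its $i$-th argument.
\item The set $D$ is a union of ample continuity sets of $c$.
\end{enumerate}
\end{assumption}

When $c$ is continuous on $D=\R^n$, conditions b) and c) hold for every lower semicontinuous $\Phi$.

\begin{theorem}\label{thm:composite}
Under Assumption~\ref{ass2}, there is a gauge $\omega_0$ with the following property. Let $\omega$ be a gauge that either satisfies $\omega\ge\omega_0$ near $0$ or is adapted at every point of $X$. Then every execution of Algorithm~\ref{algo} with relaxation~\eqref{relax} and $\Q=\emptyset$ satisfies $\emptyset\ne\A\subseteq X$ and
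\[
\lim_{k\to\infty}v^k=f(x^*)=\min f(\B_r(x^*))\le f(x^0)\qquad\text{for all }x^*\in\A.
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}, it suffices to check Assumption~\ref{ass} and the lower semicontinuity of $f$. Assumption~\ref{ass}.a) follows from Assumption~\ref{ass2}.a) because $\omega\le1$.

Let $\nu_j\to0$ and $y_j\to y$. We show that $\liminf f_{\nu_j}(y_j)\ge f(y)$. We may assume that all $y_j$ lie in $D$, so $y\in D$. Let $u^j$ attain the minimum defining $f_{\nu_j}(y_j)$. Set $\hat u^j_i\triangleq u^j_i$ if $c_i$ is continuous, and $\hat u^j_i\triangleq\min\{u^j_i,c_i(y)\}$ otherwise. Assumption~\ref{ass2}.b) gives $\hat u^j\to c(y)$ and $\Phi(u^j)\ge\Phi(\hat u^j)$. Hence $\liminf\Phi(u^j)\ge\Phi(c(y))=f(y)$. This proves Assumption~\ref{ass}.b). Since $f\ge f_{\nu_j}$, it also proves that $f$ is lower semicontinuous.

For each rational $\alpha$ and each ball with rational center and radius that meets $\{f<\alpha\}$, pick one point of the intersection. This gives a sequence $(z_i)_{i\ge1}$ in $X$. If $U$ is open and $\alpha>\inf f(U)$, then some $z_i\in U$ has $f(z_i)<\alpha$. Every $y\in D$ with $\|c(y)-c(z_i)\|_\infty\le\omega(\nu)$ satisfies $f_\nu(y)\le\Phi(c(z_i))<\alpha$. So Assumption~\ref{ass}.c) holds as soon as $\omega$ is adapted at every $z_i$.

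It remains to construct $\omega_0$. By Assumption~\ref{ass2}.c), each set
\[
E_{ij}\triangleq\{y\in D\cap\B_{1/j}(z_i):\|c(y)-c(z_i)\|_\infty\le1/j\}
\]
has an interior point. Choose $s_1>s_2>\cdots$ tending to $0$ such that $E_{ij}$ contains a closed ball of radius $s_j$ for all $i\le j$. Set $\omega_0\triangleq1/j$ on $]s_{j+1},s_j]$ and $\omega_0\triangleq1$ beyond $s_1$. This gauge is adapted at every $z_i$, and so is any gauge that is at least $\omega_0$ near $0$.
\end{proof}

The gauge $\omega_0$ depends on the problem, but little information is needed to choose $\omega$ a priori. A \emph{modulus} is a continuous, concave and nondecreasing function $\mu:\R_+\to\R_+$ that vanishes exactly at $0$.

\begin{proposition}\label{p:gauge}
Let $z$ belong to a convex set $C\subseteq D$ with nonempty interior. Assume that $\|c(y)-c(z)\|_\infty\le\mu(\|y-z\|)$ for all $y\in C$, where $\mu$ is a modulus with $\mu(\nu)=o(\omega(\nu))$ as $\nu\to0$. Then $\omega$ is adapted at $z$.
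\end{proposition}
\begin{proof}
Let $\cl(\B_s(a))\subseteq C$ and $\kappa\triangleq1+\|a-z\|/s$. For $\nu\le s$, the homothety with center $z$ and ratio $\nu/s$ maps this ball to a closed ball of radius $\nu$ inside $C\cap\cl(\B_{\kappa\nu}(z))$. On that ball, concavity gives $\|c(y)-c(z)\|_\infty\le\mu(\kappa\nu)\le\kappa\mu(\nu)$, which is at most $\omega(\nu)$ for small $\nu$.
\end{proof}

The single gauge
\[
\omega(\nu)=\frac1{\log(\mathrm e+1/\nu)}
\]
therefore serves every locally H\"older map on $\R^n$, whatever its constants and exponents. It also serves piecewise H\"older maps whose pieces contain a solid truncated cone with vertex at each of their points.

We next specialize Theorem~\ref{thm:composite} to the constrained problem
\begin{equation}\label{C}\tag{$\mathbf C$}
\underset{x\in D}{\operatorname{minimize}}\quad g(x)\qquad\text{subject to}\quad h(x)=0,
\end{equation}
where $h\ge0$ aggregates the violations of equality and inequality constraints. Take $c=(g,h)$, and set $\Phi(u)\triangleq\arctan u_1$ if $u_2\le0$ and $\Phi(u)\triangleq2+u_2$ otherwise. This function is lower semicontinuous and nondecreasing in both arguments, so $f_\nu=\Phi(g-\omega(\nu),h-\omega(\nu))$ on $D$. The update step then minimizes $g$ among the trial points with $h\le\omega(\nu^k)$, and minimizes $h$ if there is none. This is the comparison rule of~\cite{TS}, with a threshold supplied by the covering step.

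\begin{corollary}\label{c:constrained}
Let $g,h:D\to\R$ be lower semicontinuous, where $D$ is closed and is a union of ample continuity sets of $(g,h)$. Let $x^0\in D$. Assume that $\{h\le h(x^0)+1\}$ is bounded, or that $h(x^0)=0$ and $\{h\le1,\ g\le g(x^0)+1\}$ is bounded. Let $\omega$ be as in Theorem~\ref{thm:composite}. Then $\A\ne\emptyset$, and every $x^*\in\A$ minimizes $h$ over $D\cap\B_r(x^*)$. If $x^*$ is feasible, it minimizes $g$ over the feasible points of $\B_r(x^*)$. If $x^0$ is feasible, then so is $x^*$.
\end{corollary}
\begin{proof}
Either boundedness condition gives Assumption~\ref{ass2}.a), so Theorem~\ref{thm:composite} applies. We have $f=\arctan g<2$ at feasible points, and $f=2+h>2$ at the other points of $D$. All claims follow from $f(x^*)=\min f(\B_r(x^*))\le f(x^0)$.
\end{proof}

No constraint qualification is involved. The feasible set may be any compact set, as the choice of its distance function for $h$ shows.

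\section{Discussion on the tightness of the assumptions}\label{sec:tight}

Section~\ref{sec:tight1} shows that the additional outputs used in Section~\ref{sec:composite} are needed, and Section~\ref{sec:tight2} shows the same for the gauge. Both results concern arbitrary methods. A \emph{method} draws a random seed and then, for $k=1,2,\dots$, calls the blackbox at a point $y^k$ and announces a point $x^k$. Each choice is a measurable function of the seed and of the outputs already received.

\subsection{Objective values do not reveal arbitrary thin sets}\label{sec:tight1}

Let $n\ge2$. For a unit vector $e$, set $F_e(x)\triangleq-\|x\|$ on the segment $[0,e]$ and $F_e(x)\triangleq\|x\|$ elsewhere. This function is lower semicontinuous, and $e$ is its only local minimizer.

\begin{proposition}
Consider a method that receives objective values only. For all but countably many $e$, its execution on $F_e$ converges to $e$ with probability zero.
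\end{proposition}
\begin{proof}
Run the method on $\|\cdot\|$. For each $k$, the events $\{y^k\in{]0,e]}\}$ are pairwise disjoint as $e$ varies. So are the events $\{\lim x^k=e\}$. Hence all these events have probability zero, except for countably many $e$. For any other $e$, the executions on $F_e$ and on $\|\cdot\|$ coincide almost surely.
\end{proof}

Thus Proposition~\ref{p:algebraic} cannot be extended to real coefficients. In contrast, suppose that the blackbox returns the Lipschitz map $c(x)=(\|x\|,\dist(x,[0,e]))$. Then $F_e=\Phi\circ c$, where $\Phi(u)=-|u_1|$ if $u_2=0$ and $\Phi(u)=|u_1|$ otherwise. With the logarithmic gauge, Theorem~\ref{thm:composite} gives $x^k\to e$ for every $e$.

\subsection{Tightness of the condition on the gauge}\label{sec:tight2}

Let $D=[0,1]^n$, and let methods choose their points in $D$. A \emph{local solution} to Problem~\eqref{C} is either a local minimizer of $g$ over the feasible set, or an infeasible local minimizer of $h$ over $D$. No radius is prescribed. An execution \emph{succeeds} if all its accumulation points are local solutions.

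Let $\W$ be a nonempty family of moduli. Denote by $\mathcal C(\W)$ the class of problems~\eqref{C} for which there are $\mu\in\W$ and $L>0$ such that $c=(g,h)$ satisfies
\[
\|c(x)-c(y)\|_\infty\le L\mu(\|x-y\|)\qquad\text{for all }x,y\in D.
\]

\begin{theorem}\label{thm:tight}
For $n\ge2$, the following statements are equivalent.
\begin{enumerate}
\item There is a gauge $\omega$ such that $\mu(\nu)=o(\omega(\nu))$ as $\nu\to0$, for every $\mu\in\W$.
\item For some gauge, every execution of Algorithm~\ref{algo}, set up as in Corollary~\ref{c:constrained}, succeeds on every problem of $\mathcal C(\W)$.
\item Some method succeeds with probability greater than $1/2$ on every problem of $\mathcal C(\W)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{p:gauge} with $C=D$ and Corollary~\ref{c:constrained} show that a) implies b). To see that b) implies c), take $\beta=1/2$, skip the optional step, let $t^k$ be the first admissible point in an enumeration of $\mathbb Q^n$, and break ties by order of evaluation. This is a deterministic method, once calls outside $D$ are replaced by calls at $x^0$. We now fix a method as in c) and construct a gauge from it.

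\emph{Step 1: a family of problems.} Call \emph{valley} a continuous function $\psi:[0,1]\to\R_+$ that is strictly decreasing on $[0,a]$ and strictly increasing on $[a,1]$, for some \emph{bottom} $a\in{]0,1[}$. Associate with it the problem
\[
g(x)\triangleq\psi(x_1)-x_2,\qquad h(x)\triangleq x_2\,\psi(x_1),
\]
and write $\Prob_\psi$ for probabilities relating to the execution on this problem. At an infeasible point, decreasing $x_2$ decreases $h$. So all local solutions are feasible.

If $\psi(a)>0$, all feasible points have $x_2=0$. If $\psi(a)=0$, the feasible set is $\{x_2=0\}\cup\{x_1=a\}$. A feasible point with $x_1\ne a$ is then improved by moving $x_1$ towards $a$. A point with $x_1=a$ and $x_2<1$ is improved by increasing $x_2$. Since $D$ is compact, success implies that
\begin{equation}\label{decide}
x_2^k\to0\ \text{ if }\min\psi>0,\qquad x_2^k\to1\ \text{ if }\min\psi=0.
\end{equation}
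For every modulus, concavity gives $t\le\sqrt n\,\mu(t)/\mu(\sqrt n)$ on $[0,\sqrt n]$. Hence the problem lies in $\mathcal C(\W)$ whenever $|\psi(t)-\psi(t')|\le L\mu(|t-t'|)$ for some $\mu\in\W$ and $L>0$. This includes all Lipschitz valleys.

\emph{Step 2: a tree of valleys.} A \emph{node} is a finite sequence of integers $s=(p_0,\dots,p_i)$ with $0=p_0<\dots<p_i$. Its last entry is denoted by $p(s)$, and its children are the nodes $(s,p)$ with $p>p(s)$. By induction, we attach to each node a piecewise affine valley $\psi_s$ with bottom $a_s$ and minimum $4^{-p(s)}$, an integer $T_s$, and an open interval $I_s={]a_s,a_s+\ell_s[}$. The root $(0)$ receives the valley $1+|t-1/2|$.

Suppose that $\psi_s$ is defined. It is Lipschitz with a positive minimum. By c), \eqref{decide} and Fatou's lemma, there is $T_s>p(s)$ such that
\begin{equation}\label{time}
\Prob_{\psi_s}\big(x_2^{T_s}<1/2\big)>1/2.
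\end{equation}
Choose $0<\ell_s\le2^{-p(s)}$ small enough for three conditions to hold. First, $\cl(I_s)$ lies in $]0,1[$, and in the interval of the parent of $s$ if there is one. Second, $\psi_s$ is affine and at most $2\cdot4^{-p(s)}$ on $I_s$. Third,
\begin{equation}\label{hide}
\Prob_{\psi_s}\big(y_1^k\in I_s\text{ for some }k\le T_s\big)\le2^{-p(s)}.
\end{equation}
The last condition can be met because these events decrease to the empty set as $\ell_s\to0$.

For a child $s'=(s,p)$, let $\psi_{s'}$ be the continuous function that equals $\psi_s$ outside $I_s$, takes the value $4^{-p}$ at the midpoint of $I_s$, and is affine on each half of $I_s$. Since $4^{-p}<\min\psi_s$, it is a valley whose bottom is this midpoint. The difference $\psi_s-\psi_{s'}$ is a tent function over $I_s$, of height at most $2\cdot4^{-p(s)}$. Every modulus satisfies $\min\{1,t/\ell_s\}\le\mu(t)/\mu(\ell_s)$. Therefore, for every modulus $\mu$,
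\begin{equation}\label{tent}
|(\psi_s-\psi_{s'})(t)-(\psi_s-\psi_{s'})(t')|\le\frac{4\cdot4^{-p(s)}}{\mu(\ell_s)}\,\mu(|t-t'|).
\end{equation}
Finally, set $\lambda_p\triangleq\min\{\ell_s:p(s)\le p\}$ for $p\in\N$. This minimum runs over finitely many nodes. Thus $0<\lambda_p\le2^{-p}$, and $(\lambda_p)$ is nonincreasing.

\emph{Step 3: every $\mu\in\W$ satisfies $\mu(\lambda_p)<2^{-p}$ for all large $p$.} Otherwise there are $\mu\in\W$ and $0=p_0<p_1<\cdots$ with $\mu(\lambda_{p_i})\ge2^{-p_i}$ for all $i\ge1$. Write $\psi_i,a_i,\ell_i,I_i,T_i$ for the objects attached to $(p_0,\dots,p_i)$. The heights of the tents are summable, so $(\psi_i)$ converges uniformly to a function $\psi\ge0$. For $i\ge1$ we have $\mu(\ell_i)\ge\mu(\lambda_{p_i})\ge2^{-p_i}$. Summing~\eqref{tent} gives
\[
|(\psi_1-\psi)(t)-(\psi_1-\psi)(t')|\le\sum_{i\ge1}4\cdot2^{-p_i}\mu(|t-t'|)\le4\mu(|t-t'|).
\]
The intervals $I_i$ are nested, so $\psi=\psi_i$ outside $I_i$. Their closures shrink to a point $a\in{]0,1[}$. Two points on the same side of $a$ lie on that side of $I_i$ for large $i$. With continuity, this shows that $\psi$ is a valley with bottom $a$. Moreover $\psi(a)=\lim\psi_i(a_i)=0$. Since $\psi_1$ is Lipschitz, the associated problem lies in $\mathcal C(\W)$.

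Run the method on $\psi_i$ and on $\psi$ with the same seed. Outside the event in~\eqref{hide}, both executions receive the same first $T_i$ outputs and announce the same $x^{T_i}$. By~\eqref{time},
\[
\Prob_\psi\big(x_2^{T_i}\ge1/2\big)\le1/2+2^{-p_i}.
\]
We have $T_i\to\infty$, and success on $\psi$ implies $x_2^k\to1$ by~\eqref{decide}. By Fatou's lemma, the probability of success on $\psi$ is at most $1/2$. This contradicts c).

\emph{Step 4: the gauge.} Set $\omega\triangleq2^{-p/2}$ on $]\lambda_{p+1},\lambda_p]$ and $\omega\triangleq1$ beyond $\lambda_0$. This is a gauge. Let $\mu\in\W$. For $\nu\in{]\lambda_{p+1},\lambda_p]}$ with $p$ large, Step~3 gives $\mu(\nu)\le\mu(\lambda_p)<2^{-p}=\omega(\nu)^2$. This proves a).
\end{proof}

\begin{corollary}\label{c:impossible}
For $n\ge2$, no method succeeds with probability greater than $1/2$ on every problem~\eqref{C} with continuous $g$ and $h$ on $[0,1]^n$.
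\end{corollary}
\begin{proof}
Given a gauge $\omega$, choose $\nu_j\to0$ with $\omega(\nu_j)\le2^{-j}$. The modulus $\mu(t)\triangleq\sum_j2^{-j}\min\{1,t/\nu_j\}$ satisfies $\mu(\nu_j)\ge\omega(\nu_j)$ for all $j$. So statement a) of Theorem~\ref{thm:tight} fails for the family of all moduli.
\end{proof}

\section{General comments and extensions for future work}\label{sec:comments}

The results separate two situations. When the strict sublevel sets are ample, dense sampling suffices and no modulus of continuity has to be known. With equality constraints, some bound on the moduli is unavoidable by Corollary~\ref{c:impossible}. Theorem~\ref{thm:tight} identifies the bound that is needed, and shows that the covering method requires nothing more.

Our guarantees are asymptotic, and we make no claim about numerical efficiency. The skeleton of Proposition~\ref{p:algebraic} presupposes exact evaluation at algebraic points. Relaxation~\eqref{relax} requires minimizing $\Phi$ over a box, which is explicit for constraints and sparsity but may be hard in general. With this relaxation the incumbents may be infeasible, so the sequence that converges to $f(x^*)$ is $(v^k)$ and need not be $(f(x^k))$.

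We leave two questions open. The first is whether the threshold $1/2$ in Theorem~\ref{thm:tight} can be lowered to $0$. The second is to characterize the outer functions $\Phi$ for which local minimizers can be found for all continuous inner maps.

\end{document}
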